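\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newtheorem*{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bmm}{\mathbf{m}}

\title{Weight Spectra of Nonlinear Autoencoders Determine\\ the Data Distribution up to an Orthogonal Map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much the singular values of trained autoencoder weights reveal about the training data. With a rotation-invariant initialization they cannot detect an orthogonal change of coordinates. It is proved that nothing else is lost. Consider a fully connected autoencoder of any depth and any bottleneck size, with an analytic non-polynomial activation, trained by SGD with layerwise weight decay. Take the sum of the squared singular values of its last layer, averaged over the random seed. As a function of the step sizes and the decay strength, this number determines every finite dataset up to an orthogonal map. If the first hidden layer is at least as wide as the input, it determines every compactly supported distribution in the same sense. For $n$ points in $\R^d$, $2nd+1$ random hyperparameter settings suffice, and this order is optimal. For wide shallow autoencoders, a single training run separates two classes even when their covariances coincide. Finally, two non-congruent distributions in $\R^{16}$ are constructed that are distinguished at every finite width of at least $16$, but have identical limiting spectra at infinite width when the decoder starts from zero.
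\end{abstract}

\noindent\textbf{Keywords:} autoencoder $\cdot$ singular values $\cdot$ dataset embedding $\cdot$ identifiability $\cdot$ complete invariant $\cdot$ isospectrality

\section{Introduction}
The weights of a neural network carry traces of its training data. Properties of the training set can be inferred from them~\cite{Ganju}, and simple weight statistics predict the quality of a model~\cite{Unterthiner}. Nikitina, Bishuk and Bakhteev~\cite{NBB} proposed to use the singular values of the layers of a trained autoencoder as a vector representation of the dataset itself. They found that logistic regression on these vectors separates image classes, and suggested that the representation is universal. This raises a question in the spirit of Kac~\cite{Kac}: which datasets can be told apart by weight spectra?

The available theory mostly concerns second moments. For regularized linear autoencoders, the optimal singular values are functions of the covariance eigenvalues~\cite{Kunin}. The separation theorem of~\cite{NBB} assumes that the loss depends on the data only through the covariance, and gives no information when two data matrices have equal singular values. Nonlinear autoencoders are known to learn higher-order structure in a spiked model~\cite{Mendes}.

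Work on data reconstruction recovers training points from the full weights~\cite{Haim}. Uniqueness is known in the kernel regime~\cite{Loo}, for polynomial activations~\cite{Shen}, and for weight decay anchored at a known reference~\cite{Tansley}. These results need wide networks and the individual weight vectors, which the spectrum discards. The closest result on scalar observations is due to Yang~\cite{Yang}. For quadratic networks with Gaussian inputs, under nondegeneracy conditions, one loss curve identifies the initial predictor and the teacher spectrum up to symmetry. The input distribution is known in that result, while here it is the unknown.

In this paper the question is answered for nonlinear autoencoders of arbitrary depth, trained for finitely many steps from unknown, independent seeds. Only one function of the final spectrum is used: the mean sum of squared singular values of the last layer. No convexity, convergence or kernel approximation is assumed.

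The first part of the paper proves that this statistic, as a function of the hyperparameters, determines the data up to an orthogonal map (Theorem~\ref{thm:main}). If the first hidden layer is at least as wide as the input, this holds for all compactly supported distributions. At any width, it holds for all finite datasets and for all distributions with distinct covariance eigenvalues. For datasets of $n$ points in $\R^d$, it yields an embedding with $2nd+1$ coordinates and a H\"older continuous inverse (Theorem~\ref{thm:finite}).

The second part analyzes the classification experiment of~\cite{NBB} for wide shallow networks. One model trained on one subsample identifies the class with probability tending to one (Theorem~\ref{thm:wide}). Exceptional distributions do exist. A pair of them is built from the Clifford polynomials of Ferus, Karcher and M\"unzner~\cite{FKM} (Theorem~\ref{thm:iso}).

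The proofs treat the step sizes as controls, following the theory of nonlinear observability~\cite{HK}. The bracket identity and the isometry argument in Theorem~\ref{thm:main}(b) have precedents for mechanical and gradient control systems~\cite{LM,CSC}. Related algebras of polynomials appear in the theory of foliations~\cite{MR}. The difficulty here is that there is only one scalar control, and the output is averaged over a random initial state. Lemmas~\ref{lem:extract}--\ref{lem:match} overcome this.

\section{Problem statement}
Let $\mu$ be a probability distribution on $\R^d$. A dataset $X\in\R^{n\times d}$ is identified with the empirical distribution of its rows. An autoencoder with $L\ge1$ hidden layers is given by
\[
y^{(1)}=\varphi_1(Wx+b),\qquad y^{(l)}=\varphi_l\bigl(W^{(l)}y^{(l-1)}+b^{(l)}\bigr),\qquad f_\theta(x)=Vy^{(L)}+c .
\]
The first hidden layer has width $k$. The other widths are arbitrary positive integers. Each weight matrix and each bias vector is a \emph{block} $\theta_\beta$ of the parameter vector $\theta$.

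Put $\ell(\theta;x)=\frac12|x-f_\theta(x)|^2$ and $\mathcal L(\theta)=\int\ell(\theta;x)\,d\mu(x)$. Training starts from a random $\theta_0$ and makes $T$ steps
\begin{equation}\label{eq:sgd}
\theta_\beta\ \leftarrow\ \theta_\beta-\eta_t\bigl(\kappa_\beta\nabla_\beta\hat\ell_t(\theta)+\lambda\rho_\beta\theta_\beta\bigr),\qquad t=1,\dots,T,
\end{equation}
in all blocks simultaneously. Here $\hat\ell_t$ is either $\mathcal L$ or the average of $\ell$ over a fresh i.i.d.\ batch of fixed size. The multipliers $\kappa_\beta,\rho_\beta>0$ are fixed. The hyperparameters are $h=(\lambda,\eta_1,\dots,\eta_T)$. The statistic under study is
\[
S_\mu(h)=\E\sum_i\sigma_i(V_T)^2=\E\|V_T\|_F^2,
\]
where $\sigma_i$ are singular values and the expectation is over the initialization and the batches. We write $S_\mu\equiv S_\nu$ if $S_\mu(h)=S_\nu(h)$ for all $T$ and all $h$ with positive entries.

\begin{definition}
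Distributions $\mu$ and $\nu$ are congruent if $\nu$ is the image of $\mu$ under some $Q\in O(d)$.
\end{definition}

Call the initialization \emph{isotropic} if its law is invariant under $(W,V,c)\mapsto(WQ^\top,QV,Qc)$ for all $Q\in O(d)$. This substitution turns training on $\mu$ into training on its image under $Q$, and it preserves singular values. So with an isotropic initialization no spectral statistic separates congruent distributions. The task is to prove that $S$ separates all others.

For narrow networks, one more notion is needed. Define
\[
G_j(w)=\int(w\cdot x)^j\,d\mu(x),\qquad g_j(w)=\int x\,(w\cdot x)^j\,d\mu(x),\qquad \Sigma=\int xx^\top d\mu(x).
\]
Thus $\nabla G_j=jg_{j-1}$ and $g_1(w)=\Sigma w$. As in~\cite{NBB}, the covariance $\Sigma$ is not centered. Let $E_\mu$ be its range, which is the span of the support of $\mu$. Let $P$ be the orthogonal projection onto $E_\mu$.

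\begin{definition}
Let $\mathcal G$ be the smallest set of polynomials that contains $G_1,G_2,\dots$ and is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$. The distribution $\mu$ is rigid if at some point the gradients of the members of $\mathcal G$ span $E_\mu$.
\end{definition}

Every member of $\mathcal G$ depends only on $Pw$, so its gradient lies in $E_\mu$.

\section{Proposed method}
The representation is obtained from a random hyperparameter search, as shown in Algorithm~\ref{alg:1}. Unlike in~\cite{NBB}, the singular values are neither truncated nor normalized.

\begin{algorithm}[ht]
\caption{Spectral embedding of a dataset}\label{alg:1}
\begin{algorithmic}[1]
\Require A dataset $X$; hyperparameters $h_1,\dots,h_m$, drawn once and shared by all datasets.
\For{$i=1,\dots,m$}
\State Train autoencoders on $X$ by~\eqref{eq:sgd} with hyperparameters $h_i$ and independent seeds;
\State Let $S_X(h_i)$ be the mean of $\sum_j\sigma_j(V_T)^2$ over the seeds.
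\EndFor
\State \Return $\mathbf v(X)=(S_X(h_1),\dots,S_X(h_m))$
\end{algorithmic}
\end{algorithm}

In this section the mean is the exact expectation. Single runs are treated in Section~\ref{sec:wide}.

\medskip\noindent\textbf{Theorem conditions.} The following are assumed throughout.
\begin{enumerate}
\item[(A1)] \textbf{(Bounded data)} All data distributions have compact support.
\item[(A2)] \textbf{(Activations)} Each $\varphi_l$ is real analytic on $\R$, $\varphi_1$ is not a polynomial, and $\varphi_l'(0)\ne0$ for $l\ge2$. This allows tanh, sigmoid, softplus, GELU and SiLU.
\item[(A3)] \textbf{(Initialization)} The blocks of $\theta_0$ are independent and bounded. The rows of $W$ are i.i.d., with an even density whose covariance is a multiple of the identity. The entries of $b$ are i.i.d.\ uniform on some $[-\tau,\tau]$, $\tau>0$. The matrices $W^{(l)}$ have densities. This allows the usual i.i.d.\ uniform initialization, isotropic initializations, and $V_0=0$.
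\item[(A4)] \textbf{(Layerwise decay)} The numbers $\rho_\beta$ are pairwise distinct. They may be arbitrarily close. The choice $\kappa_\beta=1$ gives layerwise penalties, and $\kappa_\beta=\rho_\beta$ gives a common penalty with layerwise learning rates.
\end{enumerate}

The function $S_\mu$ is an integral of a jointly analytic function over a compact set. It is therefore real analytic on $\R^{T+1}$, and is determined by its values on any open box of hyperparameters.

We first check that rigidity covers the cases of practical interest.

\begin{lemma}\label{lem:rigid}
If $\mu$ has finite support, or if the nonzero eigenvalues of $\Sigma$ are simple, then $\mu$ is rigid.
\end{lemma}

\begin{proof}
Let $\mu$ have distinct atoms $x_1,\dots,x_n$ with masses $p_a>0$. Choose $w$ such that the numbers $w\cdot x_a$ are distinct. Since $\nabla G_j(w)=j\sum_ap_a(w\cdot x_a)^{j-1}x_a$, inverting a Vandermonde matrix expresses each $x_a$ through these gradients.

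In the second case, $G_2=w\cdot\Sigma w$ and $\nabla(w\cdot\Sigma^jw)\cdot\nabla G_2=4\,w\cdot\Sigma^{j+1}w$. So the gradients include nonzero multiples of $\Sigma^jw$ for all $j\ge1$. These span $E_\mu$ when $w$ has no zero coordinate in an eigenbasis.
\end{proof}

Now fix $\mu$ and $\nu$ with $S_\mu\equiv S_\nu$. This is assumed in Lemmas~\ref{lem:extract}--\ref{lem:match}. We work with \emph{pairs} of functions $F=(F^\mu,F^\nu)$. A formula or operator that involves the data is read with $\mu$ in the first component and with $\nu$ in the second. For a pair of functions of $\theta$, put
\[
\Lambda(F)=\E F^\mu(\theta_0)-\E F^\nu(\theta_0).
\]
A polynomial has \emph{multidegree} $\bp=(p_\beta)$ if it is homogeneous of degree $p_\beta$ in each block $\beta$. Write $|\bp|=\sum p_\beta$, and let $\mathbf e_\beta$ be the unit multidegrees. The part of multidegree $\bp$ in the Taylor series of $F$ at the origin is denoted by $F_\bp$.

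The next lemma shows that the single control $\eta_t$ gives separate access to each block and to each Taylor component of the loss of degree at least three.

\begin{lemma}\label{lem:extract}
There is a linear space $\mathcal P$ of pairs, containing $\|V\|_F^2$, on which $\Lambda$ vanishes and which has the following property. If $F\in\mathcal P$ is a pair of polynomials of the same multidegree, then $\nabla_\beta\mathcal L_\bmm\cdot\nabla_\beta F\in\mathcal P$ for every block $\beta$ and every $\bmm$ with $|\bmm|\ge3$.
\end{lemma}

\begin{proof}
\emph{Step 1: transition operators.} Choose a complex box
\[
\Omega=\{\theta:\ |\mathrm{Re}\,\theta_i|<M_0,\ |\mathrm{Im}\,\theta_i|<\delta\ \text{ for all } i\},\qquad \delta\le M_0,
\]
that contains the support of $\theta_0$. Take $\delta$ so small that $\nabla\ell(\cdot\,;x)$ extends holomorphically to $\Omega$, with a bound that is uniform over the supports of $\mu$ and $\nu$. Let $\mathcal H$ be the Banach space of pairs of bounded holomorphic functions on $\Omega$.

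For $s\in J=(0,1/\max\rho_\beta)$, let $a(s)$ multiply block $\beta$ by $1-s\rho_\beta$. Put $a(s)^\bq=\prod_\beta(1-s\rho_\beta)^{q_\beta}$. With $\lambda=1/\varepsilon$ and $\eta_t=\varepsilon s$, the step~\eqref{eq:sgd} becomes
\[
\theta\mapsto a(s)\theta-\varepsilon s\,\kappa\nabla\hat\ell(\theta).
\]
The set $a(s)\Omega$ is at distance at least $s\delta\min\rho_\beta$ from the complement of $\Omega$. Hence there is $\varepsilon_0>0$ such that, for all $s\in J$ and all complex $|\varepsilon|<\varepsilon_0$, the step maps $\Omega$ into a compact subset of $\Omega$ that depends only on $s$. The operator
\[
(K_{s,\varepsilon}F)(\theta)=\E_{\rm batch}F\bigl(a(s)\theta-\varepsilon s\,\kappa\nabla\hat\ell(\theta)\bigr)
\]
is then compact on $\mathcal H$, by Montel's theorem. It is holomorphic in $\varepsilon$ in operator norm, by Cauchy's estimates.

Let $\mathcal O_\varepsilon$ consist of those $F\in\mathcal H$ with $\Lambda(K_{s_1,\varepsilon}\cdots K_{s_T,\varepsilon}F)=0$ for all $T\ge0$ and all $s_t\in J$. This is a closed subspace, invariant under every $K_{s,\varepsilon}$. Since $S_\mu\equiv S_\nu$, it contains $\|V\|_F^2$ for $0<\varepsilon<\varepsilon_0$.

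Consider the $\mathcal H$-valued functions $\tilde F$, holomorphic near $0$, with $\tilde F(\varepsilon)\in\mathcal O_\varepsilon$ for all small $\varepsilon>0$. Define $\mathcal P$ as the space of their values $\tilde F(0)$. It contains $\|V\|_F^2$, and $\Lambda$ vanishes on it by continuity.

\emph{Step 2: spectral projections.} By (A4), the polynomials $a(s)^\bq$ are distinct for distinct $\bq$. Choose $s_0\in J$ at which all their values are distinct, and fix $\bq$. The projection $F\mapsto F_\bq$ is bounded and commutes with $K_{s_0,0}$. The operator $K_{s_0,0}-a(s_0)^\bq$ vanishes on the range of this projection. On its kernel the operator is injective, as Taylor coefficients show, and hence invertible by compactness. So $F\mapsto F_\bq$ is the Riesz projection of $K_{s_0,0}$ at $a(s_0)^\bq$.

Integrate the resolvent of $K_{s_0,\varepsilon}$ over a small circle around this eigenvalue. This gives projections $\Pi(\varepsilon)$, holomorphic near $\varepsilon=0$, with $\Pi(0)F=F_\bq$. The resolvent of a compact operator preserves every closed invariant subspace: this holds near infinity by the Neumann series, and the resolvent set is connected. Thus $\Pi(\varepsilon)$ preserves $\mathcal O_\varepsilon$.

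\emph{Step 3: differentiation.} Let $F=\tilde F(0)\in\mathcal P$ have multidegree $\bp$, and let $|\bq|>|\bp|$. Since $K_{s,0}F=a(s)^\bp F$, the function
\[
\varepsilon^{-1}\,\Pi(\varepsilon)\bigl(K_{s,\varepsilon}-a(s)^\bp\bigr)\tilde F(\varepsilon)
\]
is holomorphic at $0$. It lies in $\mathcal O_\varepsilon$ for small $\varepsilon>0$. So for each $s\in J$, the space $\mathcal P$ contains its value at $0$, which is
\[
\bigl(a(s)^\bq-a(s)^\bp\bigr)\tilde F'(0)_\bq-\sum_{\beta:\,p_\beta\ge1}\kappa_\beta\,s\,a(s)^{\bp-\mathbf e_\beta}\,(\nabla_\beta\mathcal L\cdot\nabla_\beta F)_\bq .
\]
The scalar coefficients here are linearly independent polynomials in $s$. Indeed, the first has degree $|\bq|$ and the others have degree $|\bp|$. After division by $s\,a(s)^\bp$, the others have distinct poles $1/\rho_\beta$. Hence each $(\nabla_\beta\mathcal L\cdot\nabla_\beta F)_\bq$ lies in $\mathcal P$.

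Finally take $\bq=\bp+\bmm-2\mathbf e_\beta$. If $p_\beta=0$ or $m_\beta=0$, there is nothing to prove.
\end{proof}

Next, the first-layer biases are used to address individual neurons and to form products. Take variables $w,v,z_2,\dots,z_k\in\R^d$. On pairs of polynomials in these variables, define
\[
A_j=g_j(w)\cdot\nabla_v,\qquad B_j=\bigl(Dg_j(w)v\bigr)\cdot\nabla_w,\qquad C_j=\text{multiplication by }v\cdot g_j(w),\qquad Z_i=(\Sigma z_i)\cdot\nabla_v ,
\]
for $j\ge0$ and $2\le i\le k$. The Jacobian $Dg_j$ is symmetric. A \emph{word} is a finite, possibly empty, composition of these operators. Let $\zeta=(w,0,z_2,\dots,z_k)$ be the random point in which $w,z_2,\dots,z_k$ are the rows of the initial matrix $W$.

\begin{lemma}\label{lem:words}
For every word $Y$, the pair $Y1$ obtained by applying it to the constant $1$ satisfies $\E(Y1)^\mu(\zeta)=\E(Y1)^\nu(\zeta)$.
\end{lemma}

\begin{proof}
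\emph{Step 1: components of the loss.} By (A2), there is an infinite set $\mathcal N$ of integers $N\ge2$, all of the same parity, with $\varphi_1^{(N)}(0)\ne0$. Let $w_i$ be the rows of $W$. Let $r_i$ be the columns of $R=W^{(L)}\cdots W^{(2)}$, with $R=I$ if $L=1$. Put $u_i=Vr_i$.

Let $N\in\mathcal N$ and $N\ge j+2$. Consider the component of $\mathcal L$ of degree $j$ in $W$, degree $N-j$ in $b$, degree one in every other matrix, and degree zero in every other bias. Only the term $-x\cdot Vy^{(L)}$ of $\ell$ contributes to it. Up to a nonzero constant that does not depend on the data, it equals $\sum_ib_i^{N-j}\,u_i\cdot g_j(w_i)$. If $L=1$, the term $c\cdot Vy^{(1)}$ gives in the same way the component $\sum_ib_i^N\,c\cdot u_i$, of degree zero in $W$.

By Lemma~\ref{lem:extract}, we stay in $\mathcal P$ when we apply to $\|V\|_F^2$ any sequence of the operators
\begin{equation}\label{eq:ops}
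\sum_ib_i^{N-j}A_{ij},\qquad\sum_ib_i^{N-j}B_{ij},\qquad\sum_ib_i^{N-j-1}C_{ij}\,\partial_{b_i},\qquad\sum_ib_i^NA_i',\qquad\sum_ib_i^NA_i''.
\end{equation}
The last two are used only if $L=1$. Here
\begin{gather*}
A_{ij}=\bigl(g_j(w_i)r_i^\top\bigr)\cdot\nabla_V,\qquad B_{ij}=\bigl(Dg_j(w_i)u_i\bigr)\cdot\nabla_{w_i},\qquad C_{ij}=u_i\cdot g_j(w_i),\\
A_i'=c\cdot\nabla_{u_i},\qquad A_i''=u_i\cdot\nabla_c .
\end{gather*}

\emph{Step 2: separating the neurons.} Apply $M$ operators from~\eqref{eq:ops} in turn. Fix their kinds and their indices $j_t$, and let the $N_t\in\mathcal N$ vary. Set $j_t=0$ for the last two kinds. Put $e_t=N_t-j_t-2$ for kind $C$, and $e_t=N_t-j_t$ otherwise. For a set $I$ of steps, put $e(I)=\sum_{t\in I}e_t$. The result is
\[
\sum_{\mathbf i\in\{1,\dots,k\}^M}n_{\pi(\mathbf i)}(e)\ \Bigl(\prod_tb_{i_t}^{e_t}\Bigr)\ Y_{\mathbf i}.
\]
The pair $Y_{\mathbf i}$ is obtained from $\|V\|_F^2$ by applying, at step $t$, the operator $A$, $B$, $C$, $A'$ or $A''$ of neuron $i_t$. It depends neither on $b$ nor on the $N_t$. The partition $\pi(\mathbf i)$ divides the steps into \emph{cells}, the level sets of $t\mapsto i_t$. The factor $n_\pi(e)$ comes from the derivatives $\partial_{b_i}$. It is the product, over steps $t$ of kind $C$, of $e(I_t)$, where $I_t$ is the set of earlier steps in the cell of $t$.

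Call $\pi$ \emph{even} if $e(I)$ is even for each of its cells. This does not depend on the choice of $N_t\in\mathcal N$. Put $\Lambda_\pi=\sum_{\pi(\mathbf i)=\pi}\Lambda(Y_{\mathbf i})$. Apply $\Lambda$, integrate out $b$, and divide by $\tau^{\sum e_t}$. This gives
\begin{equation}\label{eq:poles}
\sum_{\pi\text{ even}}\Lambda_\pi\,\frac{n_\pi(e)}{\prod_{I\in\pi}(1+e(I))}=0 .
\end{equation}
The identity holds for $e$ in a product of infinite sets, so it is an identity of rational functions.

Fix an even $\pi$ in which no cell begins with a step of kind $C$. Multiply~\eqref{eq:poles} by $\prod_{I\in\pi}(1+e(I))$ and restrict to the affine space $\{e(I)=-1\text{ for all }I\in\pi\}$. If $I'$ is nonempty and is not a cell of $\pi$, then $1+e(I')$ is not identically zero on this space. It is either nonconstant, or equal to $1-r$ where $I'$ is a union of $r\ge2$ cells. Every other partition lacks some cell of $\pi$, so its term vanishes. Each $I_t$ is a nonempty proper subset of a cell, so $n_\pi$ is not identically zero on this space. We conclude that $\Lambda_\pi=0$.

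\emph{Step 3: realizing a word.} Let $Y$ be a nonempty word that contains $Z_i$ exactly $n_i$ times. The pair $Y1$ is homogeneous in each variable, with degrees determined by $Y$. Its degree in $z_i$ is $n_i$. Both expectations in the lemma vanish unless the following hold: the first operator applied is some $C_j$, the degree in $v$ is zero, and the degrees in $w$ and in all $z_i$ are even. Assume that they hold.

Replace the first $C_j$ by $A_{1j}$, noting that $A_{1j}\|V\|_F^2=2u_1\cdot g_j(w_1)$. Replace the remaining $A_j,B_j,C_j$ by $A_{1j},B_{1j},C_{1j}$. Replace $Z_i$ by $A_{i1}$ if $L\ge2$, and by $A_{i1}A_i''A_1'$ if $L=1$. On functions of $(w_1,u_1,w_2,\dots,w_k)$, the operator $A_{ij}$ acts as $(r_i\cdot r_1)\,g_j(w_i)\cdot\nabla_{u_1}$. For $L=1$ and $i\ge2$, the operator $A_{i1}A_i''A_1'$ acts on them as $(\Sigma w_i)\cdot\nabla_{u_1}$. The resulting sequence $\mathbf i$ therefore gives
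\[
Y_{\mathbf i}=\chi(R)\,(Y1)(w_1,0,w_2,\dots,w_k).
\]
Here $\chi=2$ if $L=1$. Otherwise $\chi=2|r_1|^{2n_1}\prod_{i\ge2}(r_1\cdot r_i)^{n_i}$, where $n_1$ counts the letters $A_j$ in $Y$. Since $n_2,\dots,n_k$ are even, $\chi>0$ almost surely by (A3).

No cell of $\pi=\pi(\mathbf i)$ begins with kind $C$. We check that $\pi$ is even. The cell of neuron $i\ge2$ has $n_i$ or $2n_i$ steps, and its $j_t$ sum to $n_i$. Each letter of $Y$ changes the degree in $v$ by $\pm1$, so $Y$ has even length. Since all $n_i$ with $i\ge2$ are even, the cell of neuron $1$ also has even size. Its $j_t$ sum, modulo $2$, to the degree of $Y1$ in $w$, which is even.

Hence $\Lambda_\pi=0$. Sequences with the same partition differ by a relabeling of neurons, and the rows of $W$ are i.i.d.\ and independent of $R$. So $\Lambda_\pi$ is a positive multiple of $\E(Y1)^\mu(\zeta)-\E(Y1)^\nu(\zeta)$.
\end{proof}

The multiplications $C_j$ turn equality of means into equality of values. Let $\mathcal W$ be the real span of the pairs $Y1$. Let $\mathcal B$ be the set of pairs of real polynomials $F$ with $F\mathcal W\subset\mathcal W$. It is an algebra, it lies in $\mathcal W$, and it contains $1$ and every $v\cdot g_j(w)$.

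Call a pair of polynomial vector fields \emph{available} if, acting by differentiation, it preserves $\mathcal W$. The available fields form a Lie algebra that contains $A_j$, $B_j$ and $Z_i$. An available field $U$ preserves $\mathcal B$, because $(UF)H=U(FH)-F\,UH$.

\begin{lemma}\label{lem:match}
\begin{enumerate}
\item[(i)] For every point $\zeta_0$ in the support of $\zeta$, there is a point $\zeta_0'$ with $F^\mu(\zeta_0)=F^\nu(\zeta_0')$ for all $F\in\mathcal B$.
\item[(ii)] The field $U=Pv\cdot\nabla_w$ is available, $|Pw|^2\in\mathcal B$, and $\dim E_\mu=\dim E_\nu$.
\item[(iii)] Every expression in $\mathcal G$, read as a pair, belongs to $\mathcal B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $F_1,\dots,F_r\in\mathcal B$. By Lemma~\ref{lem:words}, the bounded random vectors $(F_i^\mu(\zeta))_i$ and $(F_i^\nu(\zeta))_i$ have the same moments, and so the same law. The supports of these laws are the images of the compact support of $\zeta$. Thus the set of points in that support which match $\zeta_0$ on $F_1,\dots,F_r$ is compact and nonempty. The finite intersection property gives $\zeta_0'$.

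(ii) We have $H:=[A_1,B_1]=\Sigma^2w\cdot\nabla_w-\Sigma^2v\cdot\nabla_v$, and
\[
[H,\Sigma^jw\cdot\nabla_v]=2\,\Sigma^{j+2}w\cdot\nabla_v,\qquad[H,\Sigma^jv\cdot\nabla_w]=-2\,\Sigma^{j+2}v\cdot\nabla_w .
\]
So $q(\Sigma)w\cdot\nabla_v$ and $q(\Sigma)v\cdot\nabla_w$ are available for every odd polynomial $q$. An odd polynomial can take any prescribed values at the positive eigenvalues of $\Sigma^\mu$ and $\Sigma^\nu$.

Prescribing $q(t)=1$ shows that $U$ and $Pw\cdot\nabla_v$ are available. Prescribing $q(t)=1/t$, and applying $q(\Sigma)w\cdot\nabla_v$ to $v\cdot\Sigma w$, gives $|Pw|^2\in\mathcal B$. By (A3), $\E|Pw|^2$ is a fixed positive multiple of the rank of $P$. So the two ranks agree.

(iii) Write $D_f=\nabla f(w)\cdot\nabla_v$. We show by induction that $f\in\mathcal B$ and that $D_f$ is available, for every $f\in\mathcal G$. For the generators, $G_j=(Pw\cdot\nabla_v)(v\cdot g_{j-1})$ and $D_{G_j}=jA_{j-1}$. For the induction step, $[U,D_f]=(\nabla^2f\,v)\cdot\nabla_v-\nabla f\cdot\nabla_w$, and therefore
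\[
\nabla f\cdot\nabla g=D_gUf,\qquad D_{\nabla f\cdot\nabla g}=-\bigl[[U,D_f],D_g\bigr].\qedhere
\]
\end{proof}

The main result follows.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4) and at least one of the following:
\begin{enumerate}
\item[(a)] the first hidden layer has width $k\ge d$;
\item[(b)] $\mu$ is rigid, for example finitely supported or with simple nonzero covariance eigenvalues.
\end{enumerate}
Then $S_\mu\equiv S_\nu$ implies that $\mu$ and $\nu$ are congruent. For an isotropic initialization the converse also holds.
\end{theorem}

\begin{proof}
The converse was shown in Section~2. For the direct statement, it suffices to find a linear isometry $Q$ of $E_\mu$ onto $E_\nu$ with $G_j^\nu(Qw)=G_j^\mu(w)$ for all $j$ and all $w\in E_\mu$. Indeed, $Q$ extends to an element of $O(d)$, and a compactly supported distribution is determined by its moments.

(a) Put $y_1=Pw$ and $y_i=\Sigma z_i$ for $2\le i\le k$. On functions that do not depend on $v$, the operator $Z_iU$ differentiates in $w$ along $y_i$. Applying these operators repeatedly to $|Pw|^2$ and to the $G_j$ shows that $\mathcal B$ contains
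\[
y_i\cdot y_j\qquad\text{and}\qquad\int\prod_{i=1}^k(y_i\cdot x)^{a_i}\,d\mu(x)
\]
for all $i,j$ and all exponents $a_i\ge0$.

The rows of $W$ have a density and $k\ge d$. So there is $\zeta_0$ in the support of $\zeta$ at which the $y_i$ span $E_\mu$. Let $y_i'\in E_\nu$ be the corresponding vectors at the matching point $\zeta_0'$. The two families have the same Gram matrix, so $y_i\mapsto y_i'$ defines a linear isometry $Q$. It maps $E_\mu$ onto $E_\nu$ because the dimensions agree. Equality of the integrals gives $G_j^\nu\circ Q=G_j^\mu$ on $E_\mu$.

(b) Let $r=\dim E_\mu$. We may assume $r\ge1$. By rigidity, there are $f_1,\dots,f_r\in\mathcal G$ such that $\det(\nabla f_i^\mu\cdot\nabla f_j^\mu)$ is a nonzero polynomial. It is nonzero at some point of the support of $w$. Apply Lemma~\ref{lem:match} there, and project the two points onto $E_\mu$ and $E_\nu$. This gives $w_0\in E_\mu$ and $w_0'\in E_\nu$ with
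\[
f^\mu(w_0)=f^\nu(w_0')\quad\text{for all }f\in\mathcal G .
\]
In particular, the vectors $\nabla f_i^\mu(w_0)$ and $\nabla f_i^\nu(w_0')$ have the same Gram matrix. They are bases of $E_\mu$ and $E_\nu$.

For small $t\in\R^r$, let $\Psi^\mu(t)$ be the time-one flow of $\sum_it_i\nabla f_i^\mu$ started at $w_0$. Define $\Psi^\nu(t)$ in the same way from $w_0'$. These are analytic local charts of $E_\mu$ and $E_\nu$. For $f\in\mathcal G$, the Taylor series of $f^\mu\circ\Psi^\mu$ is
\[
\sum_{j\ge0}\frac1{j!}\Bigl(\sum_it_i\,\nabla f_i^\mu\cdot\nabla\Bigr)^jf^\mu(w_0).
\]
Its coefficients are linear combinations of values of members of $\mathcal G$, so it equals the series of $f^\nu\circ\Psi^\nu$. Hence $\psi=\Psi^\nu\circ(\Psi^\mu)^{-1}$ satisfies $f^\nu\circ\psi=f^\mu$ on a ball around $w_0$, for all $f\in\mathcal G$.

Taking $f=f_i$ and differentiating gives $D\psi^\top(\nabla f_i^\nu\circ\psi)=\nabla f_i^\mu$. Taking $f=\nabla f_i\cdot\nabla f_j$ shows that these two bases have equal Gram matrices at every point near $w_0$. So $D\psi$ is an isometry near $w_0$. A smooth local isometry of Euclidean spaces is affine, so $\psi(w)=Qw+w_1$ there. The polynomial identity $G_j^\nu(Qw+w_1)=G_j^\mu(w)$ then holds on all of $E_\mu$. Its part of degree $j$ is the required identity.
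\end{proof}

\begin{corollary}
Let $\mu$ and $\nu$ be non-congruent, and assume (a) or (b). There is $T_0$ such that, for every $T\ge T_0$, we have $S_\mu(h)\ne S_\nu(h)$ for all $h\in\R^{T+1}$ outside a closed set of measure zero.
\end{corollary}

\begin{proof}
The analytic function $S_\mu-S_\nu$ is not identically zero for some $T_0$. Appending steps of size zero shows the same for every larger $T$.
\end{proof}

\begin{remark}
The non-polynomial activation is essential. If all activations are polynomials, full-batch training depends on only finitely many moments of the data. For a linear autoencoder these are the first two.
\end{remark}

For datasets of a given size, finitely many hyperparameter settings separate all pairs at once. Put $\operatorname{dist}(X,Y)=\min\|X-\Pi YQ\|_F$, where $\Pi$ ranges over permutation matrices and $Q$ over $O(d)$. It vanishes exactly on congruent datasets.

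\begin{theorem}\label{thm:finite}
Assume (A2)--(A4), with any widths. Let $\mathcal K\subset\R^{n\times d}$ be a compact cube, and let $m=2nd+1$. There is $T_0$ such that, for every $T\ge T_0$ and almost every $(h_1,\dots,h_m)$, there are $C,\alpha>0$ for which the embedding of Algorithm~\ref{alg:1} satisfies
\[
\operatorname{dist}(X,Y)\le C\,|\mathbf v(X)-\mathbf v(Y)|^\alpha\qquad\text{for all }X,Y\in\mathcal K.
\]
\end{theorem}

\begin{proof}
For $z=(X,Y)$, put $\Delta(z;h)=S_X(h)-S_Y(h)$. This function is jointly analytic. The ring of germs of real analytic functions along a compact cube is Noetherian~\cite{Frisch}. In this ring for $\mathcal K^2$, consider the ideal generated by the functions $\Delta(\cdot\,;h)$, $h\in\R^{T+1}$. It increases with $T$, so it stabilizes at some $T_0$. Fix $T\ge T_0$. If $z\in\mathcal K^2$ and $\Delta(z;\cdot)$ vanishes on $\R^{T+1}$, then $S_X\equiv S_Y$. By Theorem~\ref{thm:main}(b), $\operatorname{dist}(X,Y)=0$.

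The next step is the dimension count of Sontag~\cite{Sontag}, known also as the finite witness theorem~\cite{Amir}. Suppose $\Delta(z;\cdot)$ is not identically zero but vanishes at $h_1,\dots,h_m$. Each zero has finite order. So there are multi-indices $a_i$ with
\[
\partial_h^{a_i}\Delta(z;h_i)=0,\qquad\nabla_h\partial_h^{a_i}\Delta(z;h_i)\ne0,\qquad i=1,\dots,m.
\]
For fixed $a_1,\dots,a_m$, these conditions define a submanifold of $\R^{2nd}\times\R^{m(T+1)}$ of codimension $m>2nd$. Its projection to the second factor has measure zero. There are countably many choices of the $a_i$. So for almost every $(h_1,\dots,h_m)$, the equality $\mathbf v(X)=\mathbf v(Y)$ implies $\operatorname{dist}(X,Y)=0$ on $\mathcal K^2$.

Finally, let $f,g$ be continuous subanalytic functions on a compact subanalytic set, with $f^{-1}(0)\subset g^{-1}(0)$. The \L ojasiewicz inequality states that $|g|\le C|f|^\alpha$ for some $C,\alpha>0$~\cite[Theorem~6.4]{BM}. Apply it to $f=|\mathbf v(X)-\mathbf v(Y)|$ and $g=\operatorname{dist}$.
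\end{proof}

\begin{remark}
For $n\ge d$, the number of coordinates is optimal within a factor of four. Consider the datasets with strictly increasing row norms whose first $d$ rows form a lower triangular matrix with positive diagonal. They are pairwise non-congruent and form an open cone of dimension $nd-d(d-1)/2$. By invariance of domain, any continuous embedding that separates them near the origin needs at least this many coordinates.
\end{remark}

\section{Analysis of the classification experiment}\label{sec:wide}
In the experiments of~\cite{NBB}, each model is trained once, on one subsample of one class. This section treats that protocol theoretically, for wide shallow networks. No numerical results are used.

\subsection{Settings}
Take one hidden layer with activation $\varphi$, no output bias, and the mean-field scaling~\cite{MMN}:
\[
f(x)=\frac\gamma k\sum_{i=1}^kv_i\,\varphi(w_i\cdot x+b_i).
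\]
The neurons $\vartheta_i=(w_i,b_i,v_i)$ are initialized i.i.d., subject to (A3). The gain $\gamma$ is one more hyperparameter. Training is full-batch with $\kappa_\beta=k$. Each neuron then follows
\begin{equation}\label{eq:mf}
\vartheta\leftarrow(1-\eta_t\lambda\rho)\vartheta+\eta_t\gamma\,\nabla_\vartheta\bigl(v\cdot H(w,b)\bigr),\qquad H(w,b)=\int(x-f(x))\,\varphi(w\cdot x+b)\,d\mu(x).
\end{equation}
Here $f$ is the current network, held fixed in the gradient, and $\rho$ acts blockwise.

The \emph{infinite-width} dynamics is~\eqref{eq:mf} for one random neuron, with $f(x)=\gamma\,\E[v\,\varphi(w\cdot x+b)]$. Its statistic $S_\mu^\infty(\gamma,h)=\E|v_T|^2$ is analytic in $(\gamma,h)$. Let $\hat S=k^{-1}\sum_j\sigma_j(V_T)^2$ be the value observed in one run of width $k$, on $n$ i.i.d.\ samples from $\mu$.

\subsection{Baseline setting (two classes)}

\begin{theorem}\label{thm:wide}
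Let $\mu$ be rigid, and let $\nu$ not be congruent to it. There is $T_0$ such that the following holds for every $T\ge T_0$ and almost every $(\gamma,h)$. A fixed threshold on $\hat S$ decides whether the sample came from $\mu$ or from $\nu$, with error probability at most $C(1/n+1/k)$. The constant $C$ does not depend on $n$ or $k$.
\end{theorem}

\begin{proof}
Suppose that $S_\mu^\infty=S_\nu^\infty$ for all $T$ and all hyperparameters. Substitute $\lambda=\gamma\lambda'$ and $\eta_t=\eta_t'/\gamma$, and let $\gamma\to0$. Then~\eqref{eq:mf} converges to~\eqref{eq:sgd} for a single neuron with loss $\ell=-x\cdot v\,\varphi(w\cdot x+b)$ and hyperparameters $(\lambda',\eta')$. So $S_\mu\equiv S_\nu$ for this loss. Lemma~\ref{lem:extract} uses only the analyticity of $\ell$. For $k=1$, Lemma~\ref{lem:words} uses only components of this very loss. Thus the proof of Theorem~\ref{thm:main}(b) applies and makes $\mu$ and $\nu$ congruent, a contradiction. As in the corollary, $S_\mu^\infty\ne S_\nu^\infty$ almost everywhere once $T\ge T_0$.

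It remains to show that $\E|\hat S-S^\infty|^2\le C(1/n+1/k)$ under either distribution. We use the standard coupling~\cite{Sznitman}. Let $\bar\vartheta_i$ follow the infinite-width dynamics from the same initial point as $\vartheta_i$. The $\bar\vartheta_i$ are i.i.d.\ and independent of the sample. For $T$ steps, all neurons stay in a bounded set that does not depend on $n$ or $k$.

The increment of $\vartheta_i$ has the form $(kn)^{-1}\sum_{j,a}K_t(\vartheta_i,\vartheta_j,x_a)$ with a smooth kernel $K_t$. The increment of $\bar\vartheta_i$ is the expectation of $K_t(\bar\vartheta_i,\cdot,\cdot)$ over an independent neuron and an independent data point. Put $e_t=\|\vartheta_{i,t}-\bar\vartheta_{i,t}\|_{L^2}$. Replacing each $\vartheta$ by $\bar\vartheta$ in the double sum costs at most $Ce_t$ in $L^2$. The terms with $j=i$ contribute $O(1/k)$. Given $\bar\vartheta_i$, the other terms have the required mean, and two of them are independent unless they share $j$ or $a$. Hence
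\[
e_{t+1}\le Ce_t+C(n^{-1/2}+k^{-1/2}),\qquad e_0=0 .
\]
Also, $k^{-1}\sum_i|\bar v_{i,T}|^2$ has mean $S^\infty$ and variance $O(1/k)$. This proves the estimate. Chebyshev's inequality, with the threshold $(S_\mu^\infty+S_\nu^\infty)/2$, finishes the proof.
\end{proof}

\paragraph{Conclusion} A linear classifier on the squared singular values of a single model separates the classes. They may share their covariance, and indeed any finite number of moments.

\subsection{Two classes with identical spectra}
Rigidity cannot be dropped from Theorem~\ref{thm:main}(b) or Theorem~\ref{thm:wide}. Identify $\R^8$ with pairs of quaternions. Put $J_0(x,y)=(x,-y)$, and let $J_1,\dots,J_4$ be the maps $(x,y)\mapsto(qy,\bar qx)$ for the four basis quaternions $q$. These are symmetric, pairwise anticommuting involutions, and $J_0J_1J_2J_3J_4=-I$. On $\R^{16}$ define
\[
P_i^\pm=J_i\oplus(\pm J_i),\qquad\Phi_\pm(x)=\sum_{i=0}^4(x\cdot P_i^\pm x)^2 .
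\]
These quartics define two isoparametric families from~\cite{FKM}. Let $\mu_\pm$ be the distribution on the unit sphere with density proportional to $\Phi_\pm$.

\begin{theorem}\label{thm:iso}
The distributions $\mu_+$ and $\mu_-$ are not congruent. Suppose that the initial $w$ is rotation-invariant and that the decoder starts from zero. Then, for every analytic activation, every $T$ and all hyperparameters:
\begin{enumerate}
\item[(i)] at infinite width, the matrices $\E[v_Tv_T^\top]$ and $\E[w_Tw_T^\top]$ are the same for $\mu_+$ and $\mu_-$, so the limiting singular values of $V_T/\sqrt k$ and $W_T/\sqrt k$ agree;
\item[(ii)] for the model of Section~2 with $L=k=1$ and full batches, $S_{\mu_+}(h)=S_{\mu_-}(h)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sign $\pm$ is omitted where possible.

\emph{Step 1: non-congruence.} On symmetric matrices, define the self-adjoint operator
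\[
\mathcal T(M)=\sum_i\bigl(\operatorname{tr}(P_iM)P_i+2P_iMP_i\bigr).
\]
It is determined by $\Phi$, since $4\mathcal T(xx^\top)=\nabla^2\Phi(x)$. So its spectrum is an orthogonal invariant of $\Phi$. We have $\mathcal T(P_j)=10P_j$. On the orthogonal complement of the $P_j$, we have $\mathcal T(M)=2\sum_iP_iMP_i$. This equals $10M$ exactly when $M$ commutes with all $P_i$. Such an $M$ is automatically orthogonal to the $P_j$. So the eigenvalue $10$ has multiplicity $5$ plus the dimension of the space of symmetric matrices commuting with all $P_i$.

The conditions on the diagonal $8\times8$ blocks of such a matrix do not depend on the sign. The off-diagonal block $N$ must satisfy $J_iN=\pm NJ_i$ for all $i$. For the plus sign, $N=I$ is a solution. For the minus sign, $N$ anticommutes with $J_0\cdots J_4=-I$, so $N=0$. The multiplicities differ. The two densities have the same normalizing constant, by Step~3 below. Hence $\mu_+$ and $\mu_-$ are not congruent.

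\emph{Step 2: a calculus common to both signs.} Put $p_i=x\cdot P_ix$, $M_x=\sum_ip_iP_i$ and $\xi(x)=M_xx=\nabla\Phi/4$. Then $M_x^2=\Phi I$. Call a scalar function \emph{common} if it is the same polynomial in $|x|^2$ and $\Phi(x)$ for both signs. Call a vector field common if it equals $\alpha x+\alpha'\xi$ with common scalars $\alpha,\alpha'$. The anticommutation relations give
\[
x\cdot\xi=\Phi,\qquad|\xi|^2=\Phi|x|^2,\qquad x\cdot P_i\xi=p_i|x|^2,\qquad\xi\cdot P_i\xi=p_i\Phi,\qquad M_x\xi=\Phi x .
\]
Let $Z,Z',Z''$ be common fields. Then $Z\cdot Z'$ is common. So is $\sum_i(Z\cdot P_iZ')P_iZ''$, which is a common scalar times $M_xZ''$. This trilinear expression yields $\xi(Z)$, $\Phi(Z)$ and $D\xi(Z)Z'$, and $D\xi$ is symmetric. Consequently, the gradient of a common scalar is common, and $F(Z)$ is common for every common scalar or field $F$. For a common field $F$, the fields $DF(Z)Z'$ and $DF(Z)^\top Z'$ are also common. Finally, $\Delta\Phi=40|x|^2$ and $\Delta\xi=20x$, so the Laplacian $\Delta$ preserves common scalars and fields.

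\emph{Step 3: averages.} Let $\omega$ be a rotation-invariant random vector with finite moments. We claim that
\begin{equation}\label{eq:avg}
x\mapsto\E\bigl[F(\omega)\,(Z(\omega)\cdot x)^j\bigr]\quad\text{is common}
\end{equation}
for every common scalar or field $F$, every common field $Z$ and every $j\ge0$. By splitting into homogeneous parts, we may take $\omega$ standard Gaussian. Put $u=\omega\cdot x$ and $t=\xi(\omega)\cdot x$. It suffices to treat $\E[Fu^at^e]$, which we do by induction on $e$.

For $e=0$, compare homogeneous parts in the identity $\E[F(\omega)\exp u]=\exp(|x|^2/2)\,(\exp(\Delta/2)F)(x)$. For $e\ge1$, let $\partial=\xi(\omega)\cdot\nabla_\omega$. Then $\partial F$ is common, $\partial u=t$, and $\partial t=2|\omega|^2t+\Phi(\omega)u$. Gaussian integration by parts gives
\[
\E\bigl[\partial(Fu^{a+1}t^{e-1})\bigr]=\E\bigl[(\Phi(\omega)-10|\omega|^2)\,Fu^{a+1}t^{e-1}\bigr].
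\]
The left side is $(a+1)\E[Fu^at^e]$ plus terms of the same form with lower powers of $t$. This proves~\eqref{eq:avg}. The case $j=0$ shows that a common scalar has the same mean for both signs. Since the density of $\mu_\pm$ is common, \eqref{eq:avg} also holds for $\omega\sim\mu_\pm$.

\emph{Step 4: the dynamics.} First let $\varphi$ be a polynomial. Regard the current $(w,b,v)$ as functions of $\omega=w_0$, allowing coefficients that are polynomials in $b_0$. Initially they are common, because $v_0=0$. Suppose they are common at some step. By~\eqref{eq:avg}, $f(x)=\gamma\,\E[v\,\varphi(w\cdot x+b)]$ is a common field in $x$. By~\eqref{eq:avg} for $\mu_\pm$, the function $H(w,b)$ in~\eqref{eq:mf} is a common field in $w$, polynomial in $b$. The gradient terms of the update are $H$, $(D_wH)^\top v$ and $v\cdot\partial_bH$. By Step~2 they are common in $\omega$, which completes the induction.

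By~\eqref{eq:avg}, the linear fields $\E[v_Tv_T^\top]x$ and $\E[w_Tw_T^\top]x$ are common. Each is therefore the same multiple of $x$ for both signs. This proves (i).

For (ii), both distributions have mean zero. Writing $\varphi$ for $\varphi(w\cdot x+b)$, the loss is
\[
\tfrac12-v\cdot\!\int x\varphi\,d\mu+\tfrac12|v|^2\!\int\varphi^2d\mu+(v\cdot c)\!\int\varphi\,d\mu+\tfrac12|c|^2 .
\]
The three integrals are common in $w$. Starting from $v_0=c_0=0$, the same induction shows that $|v_T|^2$ is common. Its mean is therefore the same for both signs.

A general activation can be approximated by polynomials in $C^1$ on compact intervals. Finitely many steps from a bounded initialization depend continuously on the activation in this topology, so both statements pass to the limit.
\end{proof}

\paragraph{Conclusion} By Theorem~\ref{thm:main}(a), the autoencoders of Section~2 distinguish $\mu_+$ from $\mu_-$ at every finite width $k\ge16$, even with a zero initial decoder. With that initialization, neither a single neuron nor the infinite-width limit does. Completeness is thus lost at both extremes of width.

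\section{Conclusion}
The proposal of~\cite{NBB} holds far beyond the covariance. Weight spectra of nonlinear autoencoders, averaged over seeds and viewed as a function of the hyperparameters, determine every finite dataset up to an orthogonal map. When the first hidden layer is at least as wide as the input, they determine every bounded distribution in the same sense. For an isotropic initialization no stronger identification is possible.

These are identifiability results. The number of steps $T_0$, the exponent $\alpha$ and the constants are not explicit, and the gap between two embeddings may be very small. No efficient reconstruction method is claimed. The proofs do not cover ReLU, adaptive optimizers, variational autoencoders, equal decay multipliers, or truncated and normalized spectra. It also remains open whether all non-rigid distributions are determined at widths $1<k<d$, or at infinite width with a random decoder.

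\end{document}
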